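\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\eps}{\varepsilon}

\title{A strongly polynomial ascending clock auction\\ for truncated additive valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auctioneer sells $m$ objects, each in many copies, to $n$ buyers who have integer truncated additive valuations and report their demand truthfully. Eickhoff, McCormick, Peis, Rieken and Vargas Koch gave an ascending auction that finds the buyer-optimal Walrasian prices $p^*$ in pseudo-polynomial time, and asked whether polynomial time is possible.

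We give an auction in which prices rise on a clock that the buyers can interrupt. Given any upper bound on the values, it reaches $p^*$ with at most $m(nm+1)$ raises, each on an overdemanded set, and the auctioneer's computation is strongly polynomial. For every $\eps\in(0,1]$, a variant needs no bound on the values, makes at most $(1+\eps)\|p^*\|_\infty$ unit steps, and uses $\mathrm{poly}(n,m)/\eps$ raises. The loss $\eps$ is necessary: every deterministic ascending auction that learns only from the demand tiers along its path and always finishes in exactly $\|p^*\|_\infty$ unit steps needs exponentially many raises in the worst case. The auction of Eickhoff et al.\ is of this kind.
\end{abstract}

\section{Introduction}

A set $\Omega$ of $m$ indivisible \emph{objects} is offered to a set $N$ of $n$ \emph{buyers}. Object $i$ comes in $b_i\ge1$ identical \emph{items}. Buyer $j$ wants at most $d_j\ge 1$ items and has a private value $v_{ij}\in\Z_+$ for each item of object $i$. She values a bundle by the total value of its best $d_j$ items. Such valuations are called \emph{truncated additive}. Given a price $p(i)\ge0$ for each object, her \emph{payoff} from an item of $i$ is $v_{ij}-p(i)$. Her \emph{preferred bundles} are the bundles of at most $d_j$ of the offered items that have maximum total payoff.

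An allocation is \emph{stable} if it respects the supplies and gives every buyer a preferred bundle. Prices are \emph{competitive} if they admit a stable allocation. They are \emph{Walrasian} if some stable allocation sells $\min\{\sum_i b_i,\sum_j d_j\}$ items, among them all items with a positive price. The component-wise least Walrasian price vector $p^*$ is called \emph{buyer-optimal}. It is integral, and no entry exceeds $v_{\max}=\max_{i,j}v_{ij}$.

Eickhoff, McCormick, Peis, Rieken and Vargas Koch~\cite{source} start at zero prices and repeatedly add one unit to the prices of the objects in the left-most minimum cut of a flow network. Their main theorem says that this auction ends at the least competitive prices, that these prices equal $p^*$, and that one more flow gives a supporting allocation. Their running time bounds are pseudo-polynomial, even when the same set is raised by many units at once. They leave open whether an ascending auction can run in polynomial time.

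\paragraph{Steps and raises.}
Write $\chi_S$ for the characteristic vector of $S$. An \emph{ascending auction} starts at $p=0$ and moves by \emph{steps} $p\to p+\chi_S$ with $\emptyset\ne S\subseteq\Omega$. Its \emph{duration} is the number of steps. A \emph{raise} is a maximal run of consecutive steps with the same set $S$. The duration is at least $\|p^*\|_\infty$, so a polynomial auction must be able to carry out a raise without asking at every step. This requires an assumption on the communication.

\begin{example}
Two buyers have the same value $v$ for a single item, so $p^*=v$. At a price $p<v$ their demand is the same as it would be if $v=p+1$. An auctioneer who only hears answers at the prices he posts, and who never lowers a posted price, must post all of $1,\dots,v$.
\end{example}

We use the rule of an English auction. The auctioneer names a set $S$ and a maximum number of steps. The prices of $S$ then rise on a \emph{clock}, and a buyer may interrupt as soon as her demand tiers change. Ticks at which nobody speaks cost no computation. The long-step auction in~\cite{source} instead runs a binary search over trial prices, and we cover that option as well. Throughout, supplies and demands are known and buyers report truthfully.

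\subsection{Our contribution}

Our main result, Theorem~\ref{thm:main}, is a clock auction with the same outcome as the auction in~\cite{source} and a strongly polynomial running time. It makes at most $m(nm+1)$ raises, and each buyer has to interrupt it at most $m$ times. The auctioneer needs some upper bound on the values, but these counts do not depend on it. With binary search in place of the clock, the auction runs in polynomial time in the oracle model of~\cite{source} (Corollary~\ref{cor:oracle}).

Two facts drive the proof. First, the reports heard so far define a restricted market, which the auctioneer can solve by a minimum cost flow, and each buyer can refute this model at most $m$ times. Second, the optimal prices of the model can be approached with only $m$ raises along a path that stays below $p^*$ up to and including the moment of refutation.

The auction in~\cite{source} has the least possible duration. Theorem~\ref{thm:paced} shows that polynomially many raises are compatible with almost the same duration. Theorem~\ref{thm:lower} shows that, for deterministic auctions, they are not compatible with exactly the same duration.

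\begin{center}
\begin{tabular}{lll}
Auction & Raises & Duration\\ \hline
Left-most minimum cut \cite{source} & $O(m\sum_j d_j)$, and $2^{\Omega(m)}$ on some markets & $\|p^*\|_\infty$\\
Theorem~\ref{thm:main} & at most $m(nm+1)$ & at most $\|p^*\|_1$\\
Theorem~\ref{thm:paced} & $O(\eps^{-1}n^2m^3\log(2nm))$ & at most $(1+\eps)\|p^*\|_\infty$
\end{tabular}
\end{center}

Section~\ref{sec:auction} describes the auction and Section~\ref{sec:correct} analyzes it. Section~\ref{sec:duration} treats the duration. Section~\ref{sec:poly} extends the bound on raises to weighted polymatroid valuations, provided that the polymatroids are known and buyers report how they rank the objects.

\subsection{Known results and related work}

Ascending auctions for the least Walrasian prices go back to Demange, Gale and Sotomayor~\cite{dgs} for unit-demand buyers, and to Gul and Stacchetti~\cite{gs} and Ausubel~\cite{ausubel} for substitutes. Ausubel's auction is steepest descent on a Lyapunov function, and the auction in~\cite{source} follows the same path. Murota, Shioura and Yang~\cite{msy} show that this function is $\mathrm L^\natural$-convex for strong gross substitutes and that the duration is exactly $\|p^*\|_\infty$. Long steps along this path are studied in~\cite{shioura,bgkl,source}. The resulting general bound of $nm\max_i b_i$ raises is still pseudo-polynomial; see~\cite{polysum}, which speeds up the individual step.

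Andersson, Andersson and Talman~\cite{aat} showed for unit-demand buyers that one may raise any \emph{excess-demand set}. Murota and Shioura~\cite{ms} recently extended this to strong gross substitutes and bound the number of steps by $\|p^*\|_1$. Our auctions belong to their framework, and our contribution is the choice of the sets. Polynomial algorithms that are not ascending auctions are given by Paes Leme and Wong~\cite{plw}. Davis, Totschnig and Vetta~\cite{dtv} give a polynomial ascending auction for a different market, in which objects are ordered by quality and each buyer is indifferent among the objects she accepts.

We borrow several tools. Solving a hypothetical market and letting the buyers refute it is familiar from column generation and from preference elicitation~\cite{lp}. Our price paths are tropical line segments in the sense of Develin and Sturmfels~\cite{ds}. Lemma~\ref{lem:safe} is a short consequence of translation submodularity~\cite{murota}, close to the analysis of steepest descent in~\cite{ks,msy}. Section~\ref{sec:duration} uses a counting lemma of Goemans, published by Radzik~\cite{radzik}, and Zadeh's network~\cite{zadeh} in the form given by Disser and Skutella~\cite{disser}.

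\section{A strongly polynomial ascending auction}\label{sec:auction}

We write $x(S)=\sum_{i\in S}x_i$ and $\alpha^+=\max\{\alpha,0\}$. The symbols $\vee$ and $\wedge$ denote the component-wise maximum and minimum, $\one$ is the all-ones vector, and $Q_t=\{0,\dots,t\}^\Omega$.

\subsection{Preferred bundles and reports}

Add a \emph{null object} $0$ with $v_{0j}=0$, $p(0)=0$ and $b_0=\max_j d_j$, and let $\Omega_0=\Omega\cup\{0\}$. Null items represent unused demand, and buyers do not compete for them. The bundles of buyer $j$ and her indirect utility are
\[
X_j=\{x\in\Z^{\Omega_0}: 0\le x\le b,\ x(\Omega_0)=d_j\},\qquad
V_j(p)=\max_{x\in X_j}\sum_{i\in\Omega_0}(v_{ij}-p(i))x_i .
\]
Let $D_j(p)$ be the set of maximizers. We use the known fact~\cite{ausubel,msy} that $p^*$ is the least minimizer on $\Z_+^\Omega$ of the Lyapunov function
\[
L(p)=\sum_{j\in N}V_j(p)+\sum_{i\in\Omega}b_i\,p(i).
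\]

Sort all items, including the null items, by non-increasing payoff for $j$. Let $\theta_j(p)$ be the payoff of the item in position $d_j$, and define the \emph{gap}
\[
g_{ij}(p)=v_{ij}-p(i)-\theta_j(p)\qquad(i\in\Omega_0).
\]
The objects with gap zero are \emph{marginal}. They form a nonempty set $T_j(p)$. A bundle $x\in X_j$ is preferred if and only if $x_i=b_i$ whenever $g_{ij}(p)>0$ and $x_i=0$ whenever $g_{ij}(p)<0$.

The \emph{report} of $j$ at $p$ consists of the signs of her gaps. It can be read off from one call to the tier oracle of~\cite{source}. That oracle returns the set $\Omega_j''$ of objects that tie with the last item of a greedy minimal preferred bundle, the set $\Omega'_j$ of better objects, and the set $\Omega_j'''$ of objects with payoff zero. If $b(\Omega_j'\cup\Omega_j'')\ge d_j$, the gaps are positive on $\Omega'_j$ and zero on $\Omega_j''$. Otherwise they are positive on $\Omega_j'\cup\Omega_j''$ and zero on $\Omega_j'''\cup\{0\}$. All other gaps are negative.

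\begin{lemma}\label{lem:step}
Let $p\in\Z_+^\Omega$, $S\subseteq\Omega$, $p'=p+\chi_S$ and $j\in N$.
\begin{enumerate}
\item[(a)] $D_j(p)\cap D_j(p')\neq\emptyset$ and $T_j(p)\cap T_j(p')\ne\emptyset$.
\item[(b)] $g_{ij}(p')-g_{ij}(p)$ lies in $\{-1,0\}$ if $i\in S$, and in $\{0,1\}$ if $i\notin S$.
\item[(c)] $V_j(p)-V_j(p')=\min_{x\in D_j(p)}x(S)=\max_{x\in D_j(p')}x(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Payoffs are integers and fall by $0$ or $1$. So an object that is strictly better than another at $p$ is at least as good at $p'$, and one ordering of the items is sorted for both price vectors. Its first $d_j$ items and its item in position $d_j$ prove~(a). In particular $\theta_j$ falls by $0$ or $1$, which gives~(b). For $x\in D_j(p)$ we have $V_j(p')\ge V_j(p)-x(S)$, and for $x\in D_j(p')$ we have $V_j(p)\ge V_j(p')+x(S)$. Both are equalities for a bundle from~(a).
\end{proof}

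By (c), $L(p)-L(p+\chi_S)$ is the amount by which the unavoidable demand for $S$ exceeds $b(S)$. It depends only on the reports at $p$. The set $S$ is \emph{overdemanded} if this amount is positive. A nonempty set $S$ is an \emph{excess-demand set}~\cite{ms} if the stronger condition $L(p+\chi_S)<L(p+\chi_Z)$ holds for all $Z\subsetneq S$.

Buyers need not recompute their reports at every tick. If $T_j(p)$ has members both inside and outside $S$, the report of $j$ changes in the first step. Otherwise her gaps change linearly until the first nonzero gap reaches zero.

\subsection{Construction of the model and its flow network}

Consider a path of steps from $0$ to $p$. Let $R_j\subseteq\Omega_0$ be the set of objects that were marginal for $j$ at some point of the path. We call them \emph{revealed}. By Lemma~\ref{lem:step}(b), the gap of an unrevealed object has never changed its sign. Let $F_j$ be the set of unrevealed objects with positive gap. The auctioneer supposes that these signs will persist, and restricts buyer $j$ to
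\[
\Xh_j=\{x\in X_j: x_i=b_i\text{ for }i\in F_j,\quad x_i=0\text{ for }i\notin R_j\cup F_j\}.
\]
Define $\Vh_j$ and $\Lh$ like $V_j$ and $L$, with $\Xh_j$ in place of $X_j$. We call $\Lh$ the \emph{model} of the path.

\begin{lemma}\label{lem:model}
Let $\Lh$ be the model of a path that ends in $p$, and let $\Lh'$ be the model of any continuation of this path. Then $\Lh\le\Lh'\le L$, and $\Lh(p+\chi_S)=L(p+\chi_S)$ for every $S\subseteq\Omega$.
\end{lemma}

\begin{proof}
Revealing an object only removes a constraint from $\Xh_j$. Moreover $D_j(p)\subseteq\Xh_j$, so $\Xh_j$ meets $D_j(p+\chi_S)$ by Lemma~\ref{lem:step}(a).
\end{proof}

The auctioneer knows $w_{ij}=v_{ij}-\theta_j(0)$ for every $i\in R_j$. Indeed, $w_{ij}=0$ on $T_j(0)$. When an object $i'$ is revealed later, at prices $p'$, the set $T_j(p')$ also contains an object $i$ that was revealed before, by Lemma~\ref{lem:step}(a). Then $w_{i'j}=w_{ij}+p'(i')-p'(i)$.

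Put $r_j=d_j-b(F_j)>0$ for $j\in N$, and $\beta_i=b_i\,(1-|\{j:i\in F_j\}|)$ for $i\in\Omega$. For a \emph{cap} $t\in\Z_+$ we build a network on the nodes $\Omega_0\cup N$. Buyer $j$ emits $r_j$ units of flow, object $i\in\Omega$ absorbs $\beta_i$ units (a number that may be negative), and node $0$ takes the balance. The arcs are
\begin{align*}
(j,i)&\quad\text{with capacity $b_i$ and cost $-w_{ij}$, for $j\in N$ and $i\in R_j$,}\\
(0,i)&\quad\text{with infinite capacity and cost $0$, for $i\in\Omega$,}\\
(i,0)&\quad\text{with infinite capacity and cost $t$, for $i\in\Omega$.}
\end{align*}
Flow on $(0,i)$ stands for unsold items, and flow on $(i,0)$ for oversold items.

\begin{lemma}\label{lem:flow}
The least minimizer of $\Lh$ on $Q_t$ exists and can be found by one minimum cost flow computation and one shortest path computation in this network. Moreover, both $\Lambda=\Lh$ and $\Lambda=L$ satisfy
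\begin{equation}\label{eq:ts}
\Lambda\big(p\vee(q-\alpha\one)\big)+\Lambda\big((p+\alpha\one)\wedge q\big)\le\Lambda(p)+\Lambda(q)
\qquad\text{for all }p,q\in\Z_+^\Omega,\ \alpha\in\Z_+.
\end{equation}
\end{lemma}

\begin{proof}
In the model, buyer $j$ takes all of $F_j$ and the best $r_j$ items of $R_j$. By linear programming duality, the total payoff of the latter is $\min_u\{r_ju+\sum_{i\in R_j}b_i(v_{ij}-p(i)-u)^+\}$. Substitute $u=\theta_j(0)-y(j)$. Then, up to a constant, $\Lh(p)$ is the minimum of
\[
\Phi(y)=\sum_{i\in\Omega}\beta_i\,y(i)-\sum_{j\in N}r_j\,y(j)+\sum_{j\in N}\sum_{i\in R_j}b_i\big(y(j)-y(i)+w_{ij}\big)^+
\]
over all $y\in\mathbb R^{\Omega_0\cup N}$ that agree with $p$ on $\Omega_0$.

The flow problem is feasible because $b(R_j)\ge r_j$. Its dual is to maximize $-\Phi(y)$ subject to $y(0)=0$ and $0\le y(i)\le t$ for $i\in\Omega$. Fix an integral optimal flow. By complementary slackness, a vector $y$ with $y(0)=0$ is optimal if and only if $y(u)-y(u')$ is at most the cost of $(u,u')$ for every residual arc $(u,u')$. Every node is reachable from $0$ in the residual network: objects directly, and buyers because $r_j>0$. Hence $y(u)=-\operatorname{dist}(0,u)$ is the least optimal vector. It is integral, and its restriction to $\Omega$ is the required minimizer.

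For~\eqref{eq:ts}, let $y$ and $y'$ attain the minimum of $\Phi$ for $p$ and $q$. The vectors $y\vee(y'-\alpha\one)$ and $(y+\alpha\one)\wedge y'$ vanish at node $0$, and they restrict to the two price vectors on the left of~\eqref{eq:ts}. Their sum is $y+y'$, so the linear terms of $\Phi$ contribute the same total. Each other term is submodular and invariant under adding multiples of $\one$, so its total does not increase. This proves~\eqref{eq:ts} for $\Lh$. Taking $R_j=\Omega_0$ for all $j$ proves it for $L$.
\end{proof}

\subsection{Computation of the equilibrium}

The auctioneer aims at the optimal prices of the model, and always raises the objects that are farthest from their target. When a buyer reveals a new object, he aims again.

\paragraph{Sweep Algorithm with cap $t$.} The input is the current price vector $p$ and the current model.
\begin{enumerate}
\item Compute the least minimizer $q$ of the model on $Q_t$.
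\item While $p\ne q$ and $T_j(p)\subseteq R_j$ for all $j$: let $S$ be the set of $i\in\Omega$ that maximize $q(i)-p(i)$, and replace $p$ by $p+\chi_S$.
\item Add $T_j(p)$ to $R_j$ for all $j$ and update the model. If $p=q$, stop. Otherwise go to~1.
\end{enumerate}
One execution of lines 1--3 is a \emph{sweep}. The raises in line~2 and their lengths are obtained in advance by sorting the entries of $q-p$, and are then run on the clock.

\begin{theorem}\label{thm:main}
Let all valuations be truncated additive, and let $H>v_{\max}$ be an integer. Started at $p=0$ with cap $H$, the Sweep Algorithm ends at $p^*$ and has the following properties.
\begin{enumerate}
\item[(a)] Every step raises an excess-demand set.
\item[(b)] There are at most $nm+1$ sweeps and at most $m(nm+1)$ raises.
\item[(c)] After her initial report, each buyer has to interrupt the clock at most $m$ times. Even if buyers announce every change of their reports, there are only $O(n^2m^2)$ announcements.
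\item[(d)] The auctioneer's computation is strongly polynomial. It includes a stable allocation that sells $\min\{\sum_ib_i,\sum_jd_j\}$ items, among them all items with a positive price.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:correct}.

\begin{example}
Take two objects with one item each, and three unit-demand buyers with values $(10,4)$, $(8,6)$ and $(5,1)$. The first target is $(H,0)$. At $p=(2,0)$ buyer~2 reveals the second object, and the target stays the same. At $(4,0)$ buyer~3 reveals it too, and the target becomes $(H,H-4)$. Both prices now rise until buyer~3 reveals the null object at $(5,1)$. The next target is $(5,1)$ itself, so the auction ends. Buyer~1 never interrupts.
\end{example}

\section{The auction ends at the buyer-optimal prices}\label{sec:correct}

A target may lie far above $p^*$, as in the example. We show that the auction is always interrupted in time.

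\subsection{Safe prices are joined by short paths}

Let $\Lambda\colon\Z_+^\Omega\to\mathbb R$. We call $p$ \emph{safe} for $\Lambda$ if $\Lambda(y)>\Lambda(p)$ for all $y\in\Z_+^\Omega$ with $y\le p$ and $y\ne p$. If $\Lambda$ satisfies~\eqref{eq:ts}, then its minimizers on $Q_t$ are closed under $\wedge$, and we denote the least one by $P_\Lambda(t)$.

\begin{lemma}\label{lem:safe}
Let $\Lambda$ satisfy~\eqref{eq:ts}, and let $\alpha,t\in\Z_+$.
\begin{enumerate}
\item[(a)] If $p$ and $q$ are safe, then so is $p\vee(q-\alpha\one)$.
\item[(b)] $P_\Lambda(t)$ is the greatest safe vector in $Q_t$.
\item[(c)] $P_\Lambda(t)\le P_\Lambda(t+\alpha)\le P_\Lambda(t)+\alpha\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be safe and $y\in\Z_+^\Omega$. If $y\not\ge q-\alpha\one$, then $(y+\alpha\one)\wedge q$ is below $q$ and different from it, so its value exceeds $\Lambda(q)$. By~\eqref{eq:ts},
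\begin{equation}\label{eq:join}
y\vee(q-\alpha\one)=y\qquad\text{or}\qquad\Lambda\big(y\vee(q-\alpha\one)\big)<\Lambda(y).
\end{equation}

(a) Let $z=p\vee(q-\alpha\one)$, and let $y\le z$ with $y\ne z$. Pass from $y$ to $y\vee p$, and from there to $y\vee p\vee(q-\alpha\one)=z$. At least one of the two moves changes the vector. By~\eqref{eq:join}, each move that does so lowers $\Lambda$. Hence $\Lambda(z)<\Lambda(y)$.

(b) The least minimizer $y=P_\Lambda(t)$ is safe by definition. If $q\in Q_t$ is safe, then $y\vee q\in Q_t$, and~\eqref{eq:join} with $\alpha=0$ gives $q\le y$.

(c) The first inequality follows from (b). By (a), the vector $0\vee(P_\Lambda(t+\alpha)-\alpha\one)$ is safe. It lies in $Q_t$, so (b) gives the second inequality.
\end{proof}

We abbreviate $P(t)=P_L(t)$. Since $P(t)=p^*$ for all $t\ge\|p^*\|_\infty$, every vector that is safe for $L$ is at most $p^*$.

\subsection{Sweeps visit only safe prices}

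\begin{lemma}\label{lem:sweep}
Start the Sweep Algorithm with cap $t$ at a vector in $Q_t$ that is safe for the current model.
\begin{enumerate}
\item[(a)] Every price vector visited lies in $Q_t$ and is safe for $L$ and for all later models.
\item[(b)] A sweep from $p$ towards $q$ has at most $\|q-p\|_\infty$ steps, at most $m$ raises and at most $4n(m+1)$ changes of reports.
\item[(c)] Every sweep except possibly the last one enlarges some set $R_j$.
\item[(d)] The algorithm ends at $P(t)$, and this vector is the least minimizer on $Q_t$ of every later model.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a sweep with model $\Lh$ and target $q$. By induction, its starting point $p$ lies in $Q_t$ and is safe for $\Lh$. So $p\le q$ by Lemma~\ref{lem:safe}(b). Put $\delta=\|q-p\|_\infty$. By induction on $s$, the prices after $s$ steps and the set raised next are
\[
p_s=p\vee\big(q-(\delta-s)\one\big),\qquad S_s=\{i\in\Omega:q(i)-p(i)\ge\delta-s\}.
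\]
Thus $p_s\in Q_t$, and $p_s$ is safe for $\Lh$ by Lemma~\ref{lem:safe}(a).

A step is taken only if no new object has been revealed during the sweep. At that moment $\Lh$ is still the model of the whole path. Lemma~\ref{lem:model} therefore gives $\Lh(p_s)=L(p_s)$ for every $p_s$ that is visited, including the one at which the sweep is interrupted. Now let $\Lambda$ be $L$ or a later model, so that $\Lh\le\Lambda\le L$. For $y\le p_s$ with $y\neq p_s$ we get
\[
\Lambda(y)\ge\Lh(y)>\Lh(p_s)=\Lambda(p_s).
\]
This proves (a) and completes the induction.

The sets $S_s$ are nonempty and increasing, so there are at most $m$ different ones. By Lemma~\ref{lem:step}(b), each gap $g_{ij}$ is non-decreasing until $i$ enters $S_s$, and non-increasing afterwards. Its sign therefore changes at most four times. This proves (b).

A sweep that stops short of $q$ has revealed an object. This proves (c), and shows that the algorithm terminates. The last sweep ends at its target $q$. For $y\in Q_t$ and $\Lambda$ as above we have $\Lambda(y)\ge\Lh(y)\ge\Lh(q)=\Lambda(q)$. Equality implies that $y$ minimizes $\Lh$ on $Q_t$, and hence that $y\ge q$. This proves~(d).
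\end{proof}

\begin{lemma}\label{lem:alloc}
Let $t>\|p^*\|_\infty$, and let $\Lh$ be a model with $P_{\Lh}(t)=p^*$ and $\Lh(p^*)=L(p^*)$. Then an integral optimal flow $f$ in its network yields an allocation as in Theorem~\ref{thm:main}(d) in time $O(nm)$.
\end{lemma}

\begin{proof}
Give buyer $j$ all items of $F_j$, and $f(j,i)$ items of each $i\in R_j$. By complementary slackness this bundle is optimal in $\Xh_j$ at $p^*$. Since $\Vh_j\le V_j$ for all $j$ and $\Lh(p^*)=L(p^*)$, it is a preferred bundle. By flow conservation, $b_i-f(0,i)+f(i,0)$ items of object $i$ are sold. Complementary slackness gives $f(i,0)=0$ because $p^*(i)<t$, and $f(0,i)=0$ if $p^*(i)>0$. So the allocation is stable and all unsold items have price zero.

While some buyer holds null items and some object has unsold items, exchange as many of them as possible. This does not lower her utility. After at most $n+m$ such exchanges, either everything is sold or all demands are met.
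\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The zero vector is safe, so Lemma~\ref{lem:sweep} applies, and the auction ends at $P(H)=p^*$. After a step from $p$, the vector $p+\chi_S$ is safe for $L$, which gives (a). Each set $R_j\subseteq\Omega_0$ is nonempty at the start and can thus grow at most $m$ times. Buyer $j$ needs to interrupt only when it grows. Together with Lemma~\ref{lem:sweep}(b) and (c), this gives (b) and (c).

A sweep requires one minimum cost flow, one shortest path computation and one sorting. The network has $n+m+1$ nodes and $O(nm)$ arcs, so this takes strongly polynomial time~\cite{orlin}. Lemma~\ref{lem:alloc}, applied to the last sweep, completes (d).
\end{proof}

\begin{corollary}\label{cor:oracle}
Suppose that there is no clock, but that the tier oracle may be called at trial prices above the current ones, as in the long-step auction of~\cite{source}. Then the auction of Theorem~\ref{thm:main} can be run in polynomial time, with oracle calls at $O(nm(m+\log H))$ price vectors.
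\end{corollary}

\begin{proof}
During a raise each gap is monotone, by Lemma~\ref{lem:step}(b). So once the gap of an unrevealed object has left its initial sign, it does not return to it during that raise. Calls at the planned endpoint of the raise therefore tell whether it would be interrupted. If so, binary search finds the point of interruption. This happens at most once per sweep.
\end{proof}

\section{Duration}\label{sec:duration}

By Lemma~\ref{lem:safe}(c), $P(t+1)-P(t)$ is a zero-one vector. Since $P(t)+\chi_S\in Q_{t+1}$ for every $S$, it follows that
\begin{equation}\label{eq:steep}
P(t+1)=P(t)+\chi_S,\qquad\text{where $S$ is the least minimizer of }S\mapsto L(P(t)+\chi_S).
\end{equation}
Thus $P(0),P(1),\dots$ is the steepest descent path, which the auction in~\cite{source} follows. The set in~\eqref{eq:steep} depends only on the reports at $P(t)$. It is empty exactly when $P(t)=p^*$. Indeed, if $\delta=\|p^*-P(t)\|_\infty\ge1$, then $P(t)\vee(p^*-(\delta-1)\one)$ is a safe vector in $Q_{t+1}$ that is above $P(t)$ and different from it.

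\subsection{Almost shortest auctions need few raises}

We visit the steepest descent path at geometrically spaced checkpoints and use sweeps in between. Let $\eps\in(0,1]$ and $\kappa=\lceil(nm+1)/\eps\rceil$.

\paragraph{Paced Algorithm.} Start with $p=0$ and $t=0$.
\begin{enumerate}
\item Compute the least minimizer $q$ of the model on $Q_{t+1}$. If $q=p$, stop.
\item Raise $S=\{i:q(i)>p(i)\}$ until some report changes. Add the number of steps to $t$ and update the model.
\item Replace $t$ by $t+\lfloor t/\kappa\rfloor$, run the Sweep Algorithm with cap $t$, and go to~1.
\end{enumerate}

\begin{theorem}\label{thm:paced}
For truncated additive valuations, the Paced Algorithm raises only excess-demand sets and ends at $p^*$, with an allocation as in Theorem~\ref{thm:main}(d). Its duration is at most $(1+\eps)\|p^*\|_\infty$. It uses $O(\eps^{-1}n^2m^2\log(2nm))$ flow computations and $O(\eps^{-1}n^2m^3\log(2nm))$ raises.
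\end{theorem}

In particular, $\eps=1$ gives a strongly polynomial clock auction that needs no bound on the values. For the proof we show that the reports along $P$ change at only polynomially many orders of magnitude of $t$.

Let $\Gamma(t)$ be the bipartite graph on $\Omega_0\cup N$ that joins each buyer $j$ to the objects in $T_j(P(t))$. Call $t$ \emph{critical} if some component of $\Gamma(t)$ contains both an object of price $t$ and an object of price $0$, possibly the null object. Two neighbors $i,i'$ of a buyer $j$ differ in price by $v_{ij}-v_{i'j}$. Summing along a simple path shows that every critical $t$ has the form
\begin{equation}\label{eq:signed}
t=\sum_{i\in\Omega}\sum_{j\in N}\sigma_{ij}v_{ij}\qquad\text{with all }\sigma_{ij}\in\{-1,0,1\}.
\end{equation}

\begin{lemma}\label{lem:critical}
If some report differs between $P(t)$ and $P(t+1)$, then $t$ or $t+1$ is critical.
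\end{lemma}

\begin{proof}
Suppose that $t$ is not critical, and let $p=P(t)$. Call a component of $\Gamma(t)$ \emph{upper} if it has no object of price zero. Let $U\subseteq\Omega$ be the set of objects in upper components. All objects outside $U$ have a price below $t$.

Let $Z$ be the object set of an upper component. Each $T_j(p)$ lies inside or outside $Z$, so $x(Z)$ is constant on $D_j(p)$. By Lemma~\ref{lem:step}(c) and the safety of $p$,
\[
L(p+\chi_Z)-L(p)=L(p)-L(p-\chi_Z)<0 .
\]
Hence $p+\chi_Z\notin Q_t$. So every upper component contains an object of price $t$.

For $S\subseteq\Omega$ write $x(S)=x(U)+x(S\setminus U)-x(U\setminus S)$. On each $D_j(p)$, the first term is constant and at most one of the other two varies. Lemma~\ref{lem:step}(c) therefore gives
\[
L(p+\chi_S)-L(p+\chi_U)=\big[L(p+\chi_{S\setminus U})-L(p)\big]+\big[L(p-\chi_{U\setminus S})-L(p)\big].
\]
The first bracket is nonnegative because $p+\chi_{S\setminus U}\in Q_t$. The second is zero if $U\subseteq S$ and positive otherwise, because $p$ is safe. By~\eqref{eq:steep}, $P(t+1)=p+\chi_U$.

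In this step the objects of $T_j(p)$ keep equal payoffs, and one of them stays marginal by Lemma~\ref{lem:step}(a). So all of them stay marginal, and $\Gamma(t)$ is a subgraph of $\Gamma(t+1)$. If the report of $j$ changes, then by Lemma~\ref{lem:step}(b) a further object $i$ becomes marginal. Its gap has changed, so exactly one of $i$ and $T_j(p)$ was raised. The new edge $\{i,j\}$ thus joins an upper component, which now has an object of price $t+1$, to a component that still has an object of price zero. Hence $t+1$ is critical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paced}]
\emph{Correctness.} We claim that at the start of each line, $p=P(t)$, and $p$ is the least minimizer on $Q_t$ of the current model and of all later ones. This holds initially. From such a state, the Sweep Algorithm with cap $t+1$ would compute the target $q$ of line~1, and $p\le q\le p+\one$ by Lemma~\ref{lem:safe}(c). It would thus stop at $q$ after at most one step. By Lemma~\ref{lem:sweep}(d), $q=P(t+1)$ and the claim would hold for $t+1$. As long as the reports stay the same, so does the set in~\eqref{eq:steep}. Line~2 is therefore equivalent to a sequence of such calls and preserves the claim. It ends because $P(t)\le p^*$. Line~3 preserves the claim by Lemma~\ref{lem:sweep}.

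All prices visited are safe for $L$, so only excess-demand sets are raised. The algorithm stops exactly when $P(t+1)=P(t)$, that is, at $p^*$. Lemma~\ref{lem:alloc} applies to the last flow of line~1.

\emph{Duration.} Let $\tau=\|p^*\|_\infty$. Every step of line~2 starts with $t<\tau$. So the increment $\Delta=\lfloor t/\kappa\rfloor$ in line~3 is at most $\tau/\kappa$, and the final value of $t$ is at most $\tau+\tau/\kappa$. When line~3 moves the cap from $t$ to $t+\Delta$, all its prices are at least $P(t)$. All its targets are at most $P(t)+\Delta\one$, by the claim and Lemma~\ref{lem:safe}(c). Each of its sweeps thus has at most $\Delta$ steps.

The steps of line~2, and those of the last sweep of each call, add up to at most the final value of $t$. Every other sweep enlarges some $R_j$, so there are at most $nm$ of them in the whole auction. The duration is at most $\tau+(nm+1)\tau/\kappa\le(1+\eps)\tau$.

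\emph{Number of raises.} Let $t_h\ge h$ be the value of $t$ after the $h$-th execution of line~2. Then
\[
t_{h+1}\ge t_h+\lfloor t_h/\kappa\rfloor+1>(1+1/\kappa)\,t_h,
\]
and so $t_{h+2\kappa}\ge4t_h$. By Lemma~\ref{lem:critical} there is a critical $c_h\in\{t_h-1,t_h\}$. The numbers $c_2,c_{2+2\kappa},c_{2+4\kappa},\dots$ are positive, and each is at least twice the previous one.

Goemans' lemma~\cite{radzik} bounds the length of such a sequence, and we include a short argument. Take $\ell$ of these numbers. Their $2^\ell$ subset sums are distinct. By~\eqref{eq:signed}, each subset sum is an integer combination of the $v_{ij}$ with coefficients in $[-\ell,\ell]$. Hence $2^\ell\le(2\ell+1)^{nm}$, which gives $\ell=O(nm\log(2nm))$. So the loop runs $O(\kappa\,nm\log(2nm))$ times. The number of sweeps exceeds the number of passes by at most $nm$, and each sweep has at most $m$ raises.
\end{proof}

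\subsection{Shortest auctions need exponentially many raises}

In this subsection an \emph{auction} is any deterministic rule that chooses the next step or stops. It may use the supplies, the demands, a given upper bound on the values, and the full answers of the tier oracle at all prices visited so far. Its computing power is not restricted.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $C=2^k$. There are markets $M_1,\dots,M_{2C}$ with $2k+1$ objects, $6k+3$ truncated additive buyers and the common value bound $3C$, such that $\|p^*\|_\infty=\tau$ in $M_\tau$ and the following holds. Every auction that ends at $p^*$ after exactly $\|p^*\|_\infty$ steps in each of these markets makes at least $2^k/(4k+2)$ raises in $M_{2C}$.
\end{theorem}

We use the following networks from~\cite{zadeh,disser}, with costs scaled to integers. The network $\mathcal N_0$ is a single arc $(a_0,z_0)$ with capacity $1$ and cost $0$. To obtain $\mathcal N_h$ from $\mathcal N_{h-1}$, add nodes $a_h,z_h$ and four arcs of capacity $2^{h-1}$. The arcs $(a_h,a_{h-1})$ and $(z_{h-1},z_h)$ have cost $0$. The arcs $(a_h,z_{h-1})$ and $(a_{h-1},z_h)$ have cost $2^h-1$. The next lemma is known, and we prove it for completeness.

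\begin{lemma}\label{lem:zadeh}
For every integer $0\le F\le2^h$, the minimum cost of an $a_h$-$z_h$-flow of value $F$ in $\mathcal N_h$ is $F(F-1)$.
\end{lemma}

\begin{proof}
This is clear for $h=0$. For $h\ge1$, an integral flow of value $F$ sends some amount $F'\ge0$ through $\mathcal N_{h-1}$. The two new arcs of positive cost carry $F-F'$ units in total, and the two new free arcs carry $F+F'$. So $F'\le\min\{F,2^h-F\}\le 2^{h-1}$, and the value $F'=\min\{F,2^h-F\}$ is attained by loading the arcs of each pair equally. By induction, the cost is at least $(F-F')(2^h-1)+F'(F'-1)$, with equality if the inner flow is optimal. This expression decreases in $F'$ for $F'\le2^{h-1}$. It equals $F(F-1)$ both for $F'=F$ and for $F'=2^h-F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The markets.} The objects are the nodes of $\mathcal N_k$, except that $z_k$ plays the role of the null object. Every object in $\Omega$ has supply $2C$. Write $a=a_k$, and let $u_e$ and $c_e$ be the capacity and the cost of arc $e$. Let $u(i)$ be the total capacity leaving $i$. Then $u(i)\le C$ and $u(a)=C$. The market $M_\tau$ has the following buyers, whose unlisted values are zero.
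\begin{itemize}
\item For each of the $4k+1$ arcs $e=(i,i')$ there is a buyer with demand $u_e$. If $i'\ne z_k$, she values $i$ at $3C$ and $i'$ at $3C-c_e$. If $i'=z_k$, she values $i$ at $c_e$.
\item For each $i\in\Omega$ there is a buyer who values $i$ at $3C$. Her demand is $2C-u(i)$ if $i\ne a$, and $1$ if $i=a$.
\item The last buyer has demand $2C$ and values $a$ at $\tau$.
\end{itemize}

\emph{Their prices.} With $p(z_k)=0$, define
\[
G(p)=\sum_{e=(i,i')}u_e\big(p(i)-p(i')-c_e\big)^+,\qquad
\Psi(p)=G(p)-(C+1)\,p(a)+2C\,(p(a)-\tau)^+ .
\]
On $Q_{2C}$, the indirect utilities of the three kinds of buyers are, up to constants,
\[
-u_e\,p(i)+u_e(p(i)-p(i')-c_e)^+,\qquad -d_j\,p(i),\qquad -2C\,p(a)+2C\,(p(a)-\tau)^+ .
\]
Outside $Q_{2C}$ the same expressions are lower bounds, since feasible bundles attain them. Adding $2C\sum_ip(i)$, we find a constant $K$ such that $L\ge\Psi+K$ on $\Z_+^\Omega$, with equality on $Q_{2C}$.

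Let $\delta\in\Z_+$. By minimum cost flow duality and Lemma~\ref{lem:zadeh}, the minimum of $G(p)$ over integral $p$ with $p(a)=\delta$ is
\[
\gamma(\delta)=\max_{F\in\{0,\dots,C\}}\big(F\delta-F(F-1)\big).
\]
This minimum is attained in $Q_\delta$, because truncating all prices to $[0,\delta]$ increases no term of $G$. Moreover,
\begin{equation}\label{eq:slopes}
\gamma(\delta+1)-\gamma(\delta)=\min\{\lfloor\delta/2\rfloor+1,\ C\}.
\end{equation}
So $\gamma(\delta)-(C+1)\delta+2C(\delta-\tau)^+$ strictly decreases up to $\delta=\tau$ and strictly increases afterwards. The minimizers of $\Psi$ are therefore the vectors with $p(a)=\tau$ and $G(p)=\gamma(\tau)$. One of them lies in $Q_\tau\subseteq Q_{2C}$. Hence it minimizes $L$, and every minimizer of $L$ minimizes $\Psi$. In $M_\tau$ we thus have $\|p^*\|_\infty=\tau$ and $G(p^*)=\gamma(\tau)$.

\emph{The path.} Let $p_0,\dots,p_{2C}$ be the path of the auction in $M_{2C}$. The markets differ only in the last buyer, and her tiers in $M_\tau$ and $M_{2C}$ agree as long as $p(a)<\tau$. This holds after any number of steps smaller than $\tau$. So the auction makes the same first $\tau$ steps in both markets. In $M_\tau$ it has then reached $p^*$. It follows that $G(p_\tau)=\gamma(\tau)$ for $\tau=1,\dots,2C$, and trivially also for $\tau=0$.

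By~\eqref{eq:slopes}, the increments $G(p_{\tau+1})-G(p_\tau)$ take $C$ different values. During one raise, each of the $4k+1$ terms of $G$ changes its increment at most once, so at most $4k+2$ different increments occur. There are thus at least $C/(4k+2)$ raises.
\end{proof}

\begin{corollary}
\begin{enumerate}
\item[(a)] For every odd $m\ge3$ there is a market with $m$ objects and $3m$ truncated additive buyers in which the steepest descent auction makes at least $2^{(m-1)/2}/(2m)$ raises. In particular, its long-step versions in~\cite{shioura,source} do not run in polynomial time.
\item[(b)] Let $0<\eps<1/4$. An auction that ends at $p^*$ within $(1+\eps)\|p^*\|_\infty$ steps in every market with truncated additive buyers makes $\Omega(\eps^{-1}/\log\eps^{-1})$ raises in some market with $O(\log\eps^{-1})$ objects and buyers.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), the steepest descent auction has duration $\|p^*\|_\infty$, and all numbers in $M_{2C}$ have $O(m)$ bits. For (b), take the largest $k$ with $2^{k+1}<1/\eps$. Then $\eps\tau<1$ for all $\tau\le 2^{k+1}$, so the duration in each $M_\tau$ is exactly $\tau$.
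\end{proof}

By (b), the dependence on $\eps$ in Theorem~\ref{thm:paced} is optimal up to a power of $\log\eps^{-1}$, among bounds that are polynomial in $n$ and $m$.

\section{Weighted polymatroid valuations}\label{sec:poly}

Let buyer $j$ have an integral polymatroid rank function $\rho_j$ on $\Omega$ with $\rho_j(\{i\})\le b_i$, and weights $v_{ij}\in\Z_+$. Her value for a bundle $y$ is the maximum of $\sum_iv_{ij}x_i$ over the points $x\le y$ of her polymatroid. These valuations are strong gross substitutes (see~\cite{polysum}), so $p^*$ is again the least minimizer of $L$~\cite{ausubel,msy}. Truncated additive valuations are the case $\rho_j(S)=\min\{b(S),d_j\}$. For the wider class we use more detailed reports, which are still ordinal.

\begin{proposition}
Suppose that the auctioneer knows the functions $\rho_j$ and an integer $H>v_{\max}$, and that each buyer reports the ranking of $\Omega_0$ by $v_{ij}-p(i)$, with ties. Then there is a clock auction that raises only excess-demand sets and reaches $p^*$ with at most $m(nm+1)$ raises.
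\end{proposition}

\begin{proof}
Extend $\rho_j$ to $\Omega_0$ by $\rho_j(S\cup\{0\})=\rho_j(\Omega)$, and let $X_j$ be the set of integral bases. The formula for $V_j$ in Section~\ref{sec:auction} remains valid. Join two objects if they have tied for $j$ somewhere on the path, and call the components \emph{blocks}. A difference of payoffs changes by at most one per step, so objects in different blocks have always been ranked in the same strict order. Two joined objects compare in the same way with every object outside their block. Hence the blocks are linearly ordered, say $B_1,\dots,B_r$ from best to worst.

Let $\Xh_j$ consist of the bases $x$ with $x(B_1\cup\dots\cup B_h)=\rho_j(B_1\cup\dots\cup B_h)$ for all $h$. This set grows when blocks merge. It contains the greedy base for an ordering that is sorted both at the current prices $p$ and at $p+\chi_S$. So Lemma~\ref{lem:model} holds. Each $x(B_h)$ is constant on $\Xh_j$, and the observed ties determine the differences of weights within a block. So the auctioneer knows $\Lh$ up to a constant.

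The convex hulls of $\Xh_j$ and $X_j$ are base polytopes. The support function of a base polytope is submodular and changes linearly in the direction $\one$~\cite{murota}. This gives~\eqref{eq:ts} for $\Lh$ and $L$. Now run the Sweep Algorithm with cap $H$, and interrupt a sweep whenever two blocks merge. The proofs of Lemma~\ref{lem:sweep}(a), (d) and of the bound of $m$ raises per sweep use only Lemma~\ref{lem:model} and~\eqref{eq:ts}. The blocks of each buyer merge at most $m$ times, so there are at most $nm+1$ sweeps.
\end{proof}

\section{Conclusion and outlook}

For truncated additive valuations, an ascending clock auction finds the buyer-optimal Walrasian equilibrium in strongly polynomial time. The steepest descent path can have exponentially many turns, and shortcutting it costs an arbitrarily small fraction of the duration.

We do not know whether the order $nm^2$ of the number of raises is best possible. Our count also relies on each buyer having only $m$ private parameters, so it does not cover arbitrary strong gross substitutes. It would be interesting to know which other compactly described valuations allow a model that can be refuted only polynomially often.

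\end{document}
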